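\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\euler}{\mathsf{e}}
\newcommand{\Texit}{T_{\mathrm{exit}}}

\begin{document}

\title{A short proof of survivability conditions for delayed serial supply chains under constant demand shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A supply chain whose demand outruns its production lives on its reserves, and how long it lasts depends on where they are stored.
Giordano, Lo Iudice, Olm, and Coraggio determined exactly which initial inventories let a delayed serial chain withstand a constant demand shock over a given horizon longer than the total transportation delay, assuming maximum release rates, constant input, and a uniform constant flow history.
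We give a short, self-contained proof of their theorem under the same assumptions.
We track cumulative deliveries, on which every upstream node acts by the same elementary rule, so that no Laplace transform or convolution is needed.
Then, we read all the inventory conditions as instances of one inequality, which also shows why they are strict.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Inventory protects a supply chain against a surge in demand only if it reaches the customer in time. Since goods must be released and transported at every stage, two chains with the same total reserve can fail at very different moments. It is therefore useful to know exactly which distributions of stock are adequate, and to have a transparent reason why.

Feedback strategies that meet an uncertain, bounded demand forever were studied in \cite{blanchini_2000}, while the time for which service can outlast a disruption was used as a measure of risk in \cite{simchi-levi_2015}. Recently, Giordano, Lo Iudice, Olm, and Coraggio \cite[Thm.~1]{giordano_2026} considered a delayed chain of $N$ nodes facing a constant demand above its production capacity. For maximum release rates, constant input, and a uniform constant flow history, they showed that survival over a horizon longer than the total delay is equivalent to $N$ explicit inequalities. Their proof, the only one known to us, solves for all inventories by Laplace transform, inverts the result into convolution formulas, evaluates the convolution for a constant input, and derives the three types of inequality in turn.

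The underlying dynamics is classical. In hydrology, it is a cascade of linear reservoirs \cite{nash_1957}, which has been studied with pure delays \cite{dooge_1959} and with nonzero initial storage \cite{yan_2019}. It also describes mean flows in tandem infinite-server queues \cite{massey_1993}. Moreover, the link between such cascades and Erlang distributions is known as the linear chain trick; in \cite[Lemma~1, Thm.~1]{hurtado_2018}, it is proved for a chain without transportation delays by differentiating convolutions and using a recurrence for Erlang densities. We borrow this recurrence, in integrated form, together with the use of cumulative arrival and departure curves from fluid queueing theory \cite{newell_1982}. Everything we need from these ideas is proved below.

Our contribution is a simpler proof of \cite[Thm.~1]{giordano_2026}, in two steps. First, we count what each node has received in excess of the pre-shock flow. These counts start from zero, and the initial stocks enter them as constant forcing terms. As a result, the formula for one node gives the formula for the next by adding a term, raising every index by one, and shifting time. Second, we observe that each of the $N$ inequalities says that the final inventory, divided by a weight in $(0,1]$, has positive infimum on a time window. Both directions of the theorem follow at once, including the strictness of the inequalities after taking suprema, a point left implicit in \cite{giordano_2026}.

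%---------------------------------
\section{Modeling}
\label{sec:modeling}

We adopt the model and notation of \cite{giordano_2026}. There are $N\ge2$ nodes in series, with inventories $x_i(t)$ and initial values $x_i(0)=x_{0,i}\ge0$. Each node $i<N$ ships at its maximum rate $f_i(t)=\beta x_i(t)$ for $t\ge0$, where $\beta>0$, and shipments take a time $\tau>0$ to reach the next node. The flow history is $f_i(t)=\bar\eta$ for all $i<N$ and $t\in[-\tau,0)$. For $t>0$, the input $\bar u$ and the demand $\bar d$ are constant, and
\begin{subequations}\label{eq:chain}
\begin{align}
\dot x_1(t)&=\bar u-f_1(t),\\
\dot x_i(t)&=f_{i-1}(t-\tau)-f_i(t),\quad 1<i<N,\\
\dot x_N(t)&=f_{N-1}(t-\tau)-\bar d.
\end{align}
\end{subequations}
We assume $\bar\eta,\bar u\in[0,u_{\max}]$ and $\bar d\in(u_{\max},d_{\max}]$, and we set
\begin{equation*}
\Delta u\coloneqq\bar u-\bar\eta,\quad
\Delta d\coloneqq\bar d-\bar\eta>0,\quad
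a_k\coloneqq x_{0,k}-\frac{\bar\eta}{\beta}.
\end{equation*}
Thus $a_k$ is the stock of node $k$ beyond what sustains the flow $\bar\eta$. Both $a_k$ and $\Delta u$ may be negative.

The \emph{exit time} $\Texit$ is the infimum of the times $t\ge0$ at which the state lies outside the \emph{operational set} $\{\mathbf{x}\in\mathbb{R}^N_{\ge0}:x_N>0\}$. The upstream inventories stay nonnegative, because $\euler^{\beta t}x_i(t)$ is nondecreasing for $i=1,\ldots,N-1$ in turn. Hence, by continuity, for any $\bar T>0$,
\begin{equation}\label{eq:exit}
\Texit>\bar T\iff x_N(t)>0\ \text{ for all }t\in[0,\bar T].
\end{equation}
We let the linear equations \eqref{eq:chain} run for all $t>0$, since what happens after the exit has no effect on $\Texit$.

%---------------------------------
\section{Exit time characterization}
\label{sec:exit_time}

Section~\ref{subsec:deliveries} computes the cumulative deliveries along the chain. Section~\ref{subsec:bound} then states the theorem and reads it off from the deliveries to the last node.

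\subsection{Cumulative deliveries with maximum flow rates}
\label{subsec:deliveries}

For integers $n\ge0$ and for $\theta\ge0$, define
\begin{align}
\psi_n(\theta)&\coloneqq 1-\euler^{-\beta\theta}\sum_{m=0}^{n-1}\frac{(\beta\theta)^m}{m!},\label{eq:psi}\\
\rho_n(\theta)&\coloneqq\theta-\frac1\beta\sum_{m=1}^{n}\psi_m(\theta),\label{eq:rho}
\end{align}
and let both be zero for $\theta<0$. Here $\psi_0$ is the unit step, $\rho_0$ is the unit ramp, and $\psi_1,\psi_2,\ldots$ are the Erlang distribution functions. Except for $\psi_0$, all these functions are continuous on $\mathbb{R}$ and vanish at $0$. The exponential series shows that $0<\psi_n(\theta)\le1$ for $\theta>0$.

The operator $Dg\coloneqq g+\dot g/\beta$ lowers indices: for $\theta\neq0$,
\begin{equation}\label{eq:lowering}
D\psi_{n+1}=\psi_n,\qquad D\rho_{n+1}=\rho_n.
\end{equation}
Indeed, for $\theta>0$, differentiating \eqref{eq:psi} gives $\dot\psi_{n+1}/\beta=\euler^{-\beta\theta}(\beta\theta)^n/n!=\psi_n-\psi_{n+1}$, and therefore $D\rho_{n+1}=\theta+\frac1\beta-\frac1\beta\sum_{m=0}^{n}\psi_m=\rho_n$.

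Let $R_i(t)$ be the amount received by node $i$ during $[0,t]$, minus $\bar\eta t$, and let $R_i(t)=0$ for $t<0$. In particular,
\begin{equation}\label{eq:last}
x_N(t)=x_{0,N}+R_N(t)-\Delta d\,t,\qquad t\ge0.
\end{equation}

\begin{proposition}\label{prop:deliveries}
In the setting of Section~\ref{sec:modeling}, for $i=1,\ldots,N$ and all $t\in\mathbb{R}$,
\begin{equation}\label{eq:deliveries}
\begin{aligned}
R_i(t)={}&\sum_{k=1}^{i-1}a_k\,\psi_{i-k}\big(t-(i-k)\tau\big)\\
&+\Delta u\,\rho_{i-1}\big(t-(i-1)\tau\big).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
By definition, $R_1=\Delta u\,\rho_0$. Assume \eqref{eq:deliveries} for some $i<N$, and put $S(t)\coloneqq R_{i+1}(t+\tau)$. Node $i+1$ receives at rate $\bar\eta$ until time $\tau$, so $S(t)=0$ for $t\le0$, whereas $\dot S=\beta x_i-\bar\eta$ for $t>0$. Stock equals initial stock plus receipts minus shipments, that is, $x_i=x_{0,i}+R_i-S$. Eliminating $x_i$ gives
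\begin{equation}\label{eq:node}
DS=a_i\psi_0+R_i,\qquad t>0.
\end{equation}
Insert \eqref{eq:deliveries} on the right, and raise the index of every $\psi$ and $\rho$ by one. The resulting function $\tilde S$ is continuous, vanishes for $t\le0$, and, by \eqref{eq:lowering}, satisfies \eqref{eq:node} outside a finite set. Thus $\euler^{\beta t}(S-\tilde S)$ is constant, and so $S=\tilde S$. Replacing $t$ by $t-\tau$ gives \eqref{eq:deliveries} for $i+1$.
\end{proof}

In words, each node adds its own surplus, raises the indices, and delays the result:
\begin{align*}
R_1(t)&=\Delta u\,\rho_0(t),\\
R_2(t)&=\Delta u\,\rho_1(t-\tau)+a_1\psi_1(t-\tau),\\
R_3(t)&=\Delta u\,\rho_2(t-2\tau)+a_1\psi_2(t-2\tau)+a_2\psi_1(t-\tau).
\end{align*}
The expression for $x_N$ obtained in this way agrees with the constant-input, constant-demand case of \cite[Prop.~1]{giordano_2026}. That proposition also covers time-varying signals and the upstream inventories, which the theorem does not require.

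\subsection{Lower bound on exit time}
\label{subsec:bound}

We now state the result of \cite{giordano_2026}, writing $a_k$ for $(\beta x_{0,k}-\bar\eta)/\beta$.

\begin{theorem}[{\cite[Thm.~1]{giordano_2026}}]\label{thm:main}
In the setting of Section~\ref{sec:modeling}, let $T>0$ and $\bar T=(N-1)\tau+T$. Then $\Texit>\bar T$ if and only if
\begin{equation}\label{eq:cond_N}
x_{0,N}>\Delta d\,\tau,
\end{equation}
\begin{equation}\label{eq:cond_i}
\begin{aligned}
x_{0,i}>{}&\frac{\bar\eta}{\beta}+\sup_{\theta\in(0,\tau]}\frac{1}{\psi_{N-i}(\theta)}\Bigg[\Delta d\big(\theta+(N-i)\tau\big)\\
&-x_{0,N}-\sum_{k=i+1}^{N-1}a_k\psi_{N-k}\big(\theta+(k-i)\tau\big)\Bigg]
\end{aligned}
\end{equation}
for $1<i<N$, and
\begin{equation}\label{eq:cond_1}
\begin{aligned}
x_{0,1}>{}&\frac{\bar\eta}{\beta}+\sup_{\theta\in(0,T]}\frac{1}{\psi_{N-1}(\theta)}\Bigg[\Delta d(N-1)\tau\\
&+\frac{\Delta u}{\beta}\sum_{m=1}^{N-1}\psi_m(\theta)+(\Delta d-\Delta u)\theta\\
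&-x_{0,N}-\sum_{k=2}^{N-1}a_k\psi_{N-k}\big(\theta+(k-1)\tau\big)\Bigg].
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
As in \cite{giordano_2026}, partition $(0,\bar T]$ into the windows $(N-i)\tau+I_i$, where $I_1=(0,T]$ and $I_i=(0,\tau]$ for $2\le i\le N$. We claim that, for every $i$, the condition on $x_{0,i}$ is
\begin{equation}\label{eq:unified}
\inf_{\theta\in I_i}\frac{x_N\big((N-i)\tau+\theta\big)}{\psi_{N-i}(\theta)}>0.
\end{equation}
Indeed, at $t=(N-i)\tau+\theta$, the $k$th summand of $R_N$ has argument $\theta+(k-i)\tau$ and the input term has argument $\theta+(1-i)\tau$. Hence the summands with $k<i$ vanish, and so does the input term if $i>1$. For $i<N$, what remains of \eqref{eq:last} is $a_i\psi_{N-i}(\theta)$ minus the square bracket in \eqref{eq:cond_i} or \eqref{eq:cond_1}, so the infimum equals $a_i$ minus the corresponding supremum. For $i=N$, what remains is $x_{0,N}-\Delta d\,\theta$, and the infimum equals $x_{0,N}-\Delta d\,\tau$. This proves the claim.

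If all $N$ conditions hold, then $x_N>0$ on $(0,\bar T]$ by \eqref{eq:unified} and at $0$ by \eqref{eq:cond_N}, so $\Texit>\bar T$ by \eqref{eq:exit}. Conversely, if $\Texit>\bar T$, then the continuous function $x_N$ has a minimum $\mu>0$ on $[0,\bar T]$. Since $0<\psi_{N-i}(\theta)\le1$, every ratio in \eqref{eq:unified} is at least $\mu$, and all $N$ conditions hold.
\end{proof}

The infimum in \eqref{eq:unified} is exactly the slack in the condition on $x_{0,i}$. The uniform bound $\mu$ is what makes this slack strictly positive: in general, a strict inequality at each point of a half-open interval yields only a weak inequality for the supremum.

\section{Conclusions}
\label{sec:conclusions}

We reproved the survivability conditions of \cite{giordano_2026} under their original assumptions of maximum release rates, constant input and demand, and a uniform constant flow history. The argument uses the stock balance at one node, the recurrence \eqref{eq:lowering}, and the positive minimum of a positive continuous function on a compact interval. Since the conditions are unchanged, the inventory optimization and the controller built on them in \cite{giordano_2026} can be used as they stand.

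\end{document}
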